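# A Short Proof of Strong Convergence of an Inertial Viscosity Tseng Method for a Variational Inequality and a Monotone Inclusion in Real Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Husain, Tom, Khairoowala, Furkan and Khan. Their method approximates a common solution, assumed to exist, of a variational inequality for an inverse strongly monotone mapping and an inclusion for the sum of a monotone Lipschitz mapping and a maximal monotone mapping. We assume only their conditions on the parameters and, as they tacitly do, that the iteration is defined. The proof shows that the distance to the limit eventually contracts at every step that ends outside a prescribed ball. It needs no preliminary proof of boundedness, no recursion for the squared distance, no lemma on real sequences and no division into cases. The operator estimates are proved in full.

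**Keywords:** variational inequality problem; monotone inclusion problem; Tseng method; viscosity approximation; strong convergence

**MSC:** 47H05; 47J22; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $I$ is its identity mapping, and $\mathcal D\subset\mathcal H$ is nonempty, closed and convex.

The variational inequality problem for a mapping $\mathcal T:\mathcal D\to\mathcal H$ goes back to the 1966 paper of Hartman and Stampacchia [1]:

$$\text{Find } q\in\mathcal D \text{ such that } \langle \mathcal Tq,p-q\rangle\ge0\quad\forall p\in\mathcal D. \tag{1}$$

Given $\mathcal P:\mathcal H\to\mathcal H$ and $\mathcal Q:\mathcal H\to2^{\mathcal H}$, the monotone inclusion problem reads:

$$\text{Find } q\in\mathcal H \text{ such that } 0\in(\mathcal P+\mathcal Q)q. \tag{2}$$

We write $\mathrm{VI}(\mathcal D,\mathcal T)$ and $\Gamma$ for the two solution sets, and $\mathcal J$ for their intersection.

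In 1979, Lions and Mercier [2] studied splitting methods for (2). In 2000, Tseng [3] treated a monotone Lipschitz mapping $\mathcal P$ by correcting the forward–backward step:

$$y_m=(I+\lambda_m\mathcal Q)^{-1}(I-\lambda_m\mathcal P)v_m,\qquad v_{m+1}=y_m-\lambda_m(\mathcal Py_m-\mathcal Pv_m).$$

In 2018, Gibali and Thong [4] obtained strong convergence by combining this scheme with adaptive step sizes and the viscosity step of Moudafi [5]. In 2021, Tan and Cho [6] added inertial extrapolation in the sense of Polyak [7] and of Alvarez and Attouch [8].

In 2022, Husain et al. [9] inserted a projection step for (1) and obtained strong convergence to a point of $\mathcal J$. Their argument first bounds the iterates and then derives several recursions for the squared distance to the limit. It concludes in two cases, using the lemmas of Xu [10] and Maingé [11].

Shorter ways of organizing such proofs are known. In 2012, Saejung and Yotkaew [12] moved the two cases into one lemma on real sequences. In 2014, Aoyama and Kohsaka [13] proved a general viscosity theorem for sequences of quasinonexpansive mappings. Aoyama [14, Lemma 4.3] later showed how to absorb perturbations that are small relative to the anchoring weights. In 2026, Barros et al. [15, Lemma 3.1] gave a short scalar lemma for Halpern iterations in $\mathbb R^n$.

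The shortest complete argument of this type that we know, and the closest to ours, is that of Sulaver [16, Lemmas 2.1 and 2.2, Theorem 3.1], also from 2026. It concerns a noninertial equilibrium scheme and has four stages:

1. A recursion for the distance gives boundedness.
2. A second recursion is derived for the squared distance.
3. A scalar lemma reduces convergence to the study of certain subsequences.
4. The weak limits of those subsequences are identified.

The scalar lemma avoids Maingé's cases by dividing the descent term by the viscosity weight. We use this device too and do not claim it. As we recall, it also occurs in earlier work on split feasibility problems.

Our simplification is to replace the first three stages by one inequality and a one-line induction. Let $g$ be the expected limit. We take the inner product of the last line of the iteration with the *unit* vector in the direction of $v_{m+1}-g$. The viscosity term then has a bound independent of the iterates, and inertia costs only a triangle inequality. Along the indices that matter, the resulting inequality (13) gives boundedness, vanishing residuals and the final contradiction. In addition, one elementary lemma identifies weak limits for both (1) and (2), so no theorem on the maximality of a sum is needed.

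## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$.

A mapping $B:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Bx$ and $b\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. A mapping $\mathcal T:\mathcal C\to\mathcal H$ on a set $\mathcal C\subset\mathcal H$ is *$\gamma$-inverse strongly monotone*, where $\gamma>0$, if

$$\langle\mathcal Tx-\mathcal Ty,x-y\rangle\ge\gamma\|\mathcal Tx-\mathcal Ty\|^2\quad\forall x,y\in\mathcal C.$$

Such a mapping is monotone and $1/\gamma$-Lipschitz.

Besides Banach's contraction principle, we use only the following textbook facts [17].

(a) Bounded sequences in $\mathcal H$ have weakly convergent subsequences, and closed convex sets are weakly closed.

(b) If $\mathcal Q$ is maximal monotone and $t>0$, then $(I+t\mathcal Q)^{-1}$ is single-valued and defined on all of $\mathcal H$. This is Minty's theorem, which is already needed to define the method.

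(c) The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and

$$\langle x-P_Kx,\,p-P_Kx\rangle\le0\quad\forall x\in\mathcal H,\ p\in K. \tag{3}$$

The normal cone is $N_{\mathcal D}z=\{b:\langle b,p-z\rangle\le0\ \forall p\in\mathcal D\}$ for $z\in\mathcal D$, and is empty otherwise. By definition, $N_{\mathcal D}$ is monotone and $\mathrm{VI}(\mathcal D,\mathcal T)$ is the zero set of $\mathcal T+N_{\mathcal D}$. By (3), $x-P_{\mathcal D}x\in N_{\mathcal D}(P_{\mathcal D}x)$, so $I+tN_{\mathcal D}$ is onto for every $t>0$.

The next lemma therefore applies to both problems, with $(K,A,B)=(\mathcal D,\mathcal T,N_{\mathcal D})$ and $(K,A,B)=(\mathcal H,\mathcal P,\mathcal Q)$. Its conclusions are classical consequences of the maximality theorems in [18,19]. We prove them directly by Minty's device of testing at a resolvent point.

**Lemma 1.** *Let $K\subset\mathcal H$ be closed and convex, and let $A:K\to\mathcal H$ be monotone and $\ell$-Lipschitz. Let $B$ be monotone, with $Bx=\emptyset$ for $x\notin K$, and suppose that $I+tB$ is onto for every $t>0$. Then $Z=\{q\in K:0\in(A+B)q\}$ is closed and convex. Moreover, if $a_k\in(A+B)x_k$, $a_k\to0$ and $x_k\rightharpoonup q$, then $q\in Z$.*

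**Proof.** We show that a point $q\in K$ lies in $Z$ if and only if

$$\langle a,x-q\rangle\ge0\quad\text{whenever } x\in K,\ a\in(A+B)x. \tag{4}$$

Necessity follows from the monotonicity of $A+B$. Conversely, assume (4). Take $t>0$ with $t\ell<1$, and choose $x$ with $q-tAq\in x+tBx$. Then $a=(q-x)/t+Ax-Aq$ belongs to $(A+B)x$, so

$$0\le t\langle a,x-q\rangle\le-(1-t\ell)\|x-q\|^2.$$

Hence $x=q$ and $a=0$, which gives $q\in Z$.

Each inequality in (4) defines a closed convex set of points $q$, so $Z$ is closed and convex. In the last assertion, $q\in K$ by (a), and (4) follows by passing to the limit in $\langle a-a_k,x-x_k\rangle\ge0$. ∎

## 3. Main Result

In [9], the mapping $\mathcal T$ is given on $\mathcal D$ but is evaluated at extrapolated points $w_m$, which can leave $\mathcal D$. The statement there must be read as assuming either that these points lie in $\mathcal D$, or that $\mathcal T$ is inverse strongly monotone on a larger set containing them. We cover both readings by calling the domain $\mathcal C$. The choice $\mathcal C=\mathcal D$ gives Theorem 1 of [9] as printed. For $\mathcal C=\mathcal H$, the requirement $w_m\in\mathcal C$ is automatic.

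**Theorem 1.** *Let $\mathcal D\subset\mathcal C\subset\mathcal H$, with $\mathcal D$ nonempty, closed and convex. Suppose that $\mathcal T:\mathcal C\to\mathcal H$ is $\gamma$-inverse strongly monotone, $\mathcal P:\mathcal H\to\mathcal H$ is monotone and $\mathcal L$-Lipschitz, $\mathcal Q:\mathcal H\to2^{\mathcal H}$ is maximal monotone, and $\mathcal J=\mathrm{VI}(\mathcal D,\mathcal T)\cap\Gamma\ne\emptyset$. Let $\psi:\mathcal H\to\mathcal H$ be $\tau$-Lipschitz with $0\le\tau<1$. Given $v_0,v_1\in\mathcal H$, $\lambda_1>0$, $\mu\in(0,1)$, $\xi_m\in(0,1)$ and $\theta_m\ge0$, define for $m\ge1$*

$$\begin{cases}
w_m=v_m+\theta_m(v_m-v_{m-1}),\\
z_m=P_{\mathcal D}(w_m-\lambda_m\mathcal Tw_m),\\
y_m=(I+\lambda_m\mathcal Q)^{-1}(z_m-\lambda_m\mathcal Pz_m),\\
s_m=y_m-\lambda_m(\mathcal Py_m-\mathcal Pz_m),\\
v_{m+1}=\xi_m\psi(v_m)+(1-\xi_m)s_m,
\end{cases} \tag{5}$$

*where it is understood that $w_m\in\mathcal C$, and*

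$$\lambda_{m+1}=\begin{cases}
\min\left\{\dfrac{\mu\|z_m-y_m\|}{\|\mathcal Pz_m-\mathcal Py_m\|},\ \lambda_m\right\}&\text{if }\mathcal Pz_m\ne\mathcal Py_m,\\
\lambda_m&\text{otherwise.}
\end{cases} \tag{6}$$

*Assume that*

(i) $\xi_m\to0$ *and* $\sum_m\xi_m=\infty$;

(ii) $0<\liminf_m\lambda_m\le\limsup_m\lambda_m<2\gamma$;

(iii) $(\theta_m/\xi_m)\|v_m-v_{m-1}\|\to0$.

*Then $\{v_m\}$ converges strongly to the unique point $g\in\mathcal J$ with $g=P_{\mathcal J}\psi(g)$.*

The further condition $\theta_m\|v_m-v_{m-1}\|\to0$ listed in [9] follows from (iii).

The three middle lines of (5) give the inclusions

$$\frac{w_m-z_m}{\lambda_m}+\mathcal Tz_m-\mathcal Tw_m\in(\mathcal T+N_{\mathcal D})z_m,\qquad \frac{z_m-s_m}{\lambda_m}\in(\mathcal P+\mathcal Q)y_m. \tag{7}$$

The second is the form in which Solodov and Svaiter [20] read Tseng's step. The next lemma combines the usual estimate for a projection step with the estimate of [3,4].

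**Lemma 2.** *In the setting of Theorem 1, let $g\in\mathcal J$. There are $c>0$ and $m_0$ such that, for $m\ge m_0$,*

$$c\left(\|w_m-z_m\|^2+\|z_m-y_m\|^2+\|y_m-s_m\|^2\right)\le\|w_m-g\|^2-\|s_m-g\|^2. \tag{8}$$

**Proof.** We omit the index $m$ on vectors. Put $h=\mathcal Tw-\mathcal Tg$. Since $w-z-\lambda_m\mathcal Tw\in N_{\mathcal D}z$ and $-\lambda_m\mathcal Tg\in N_{\mathcal D}g$, the monotonicity of $N_{\mathcal D}$ and the inequality $\langle h,w-g\rangle\ge\gamma\|h\|^2$ give

$$\langle w-z,z-g\rangle\ge\lambda_m\langle h,z-g\rangle\ge\lambda_m\left(\gamma\|h\|^2-\|h\|\|w-z\|\right)\ge-\frac{\lambda_m}{4\gamma}\|w-z\|^2.$$

Therefore

$$\|w-g\|^2-\|z-g\|^2=\|w-z\|^2+2\langle w-z,z-g\rangle\ge\left(1-\frac{\lambda_m}{2\gamma}\right)\|w-z\|^2. \tag{9}$$

By (6) and (ii), $\{\lambda_m\}$ is nonincreasing with limit in $(0,2\gamma)$. Fix $\sigma\in(\mu,1)$. For large $m$, rule (6) gives

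$$\|y-s\|\le\mu\frac{\lambda_m}{\lambda_{m+1}}\|z-y\|\le\sigma\|z-y\|.$$

Also $\langle z-s,y-g\rangle\ge0$, by (7) and the monotonicity of $\mathcal P+\mathcal Q$. Hence

$$\begin{aligned}\|z-g\|^2-\|s-g\|^2&=\|z-y\|^2-\|y-s\|^2+2\langle z-s,y-g\rangle\\&\ge\frac{1-\sigma^2}{2}\left(\|z-y\|^2+\|y-s\|^2\right).\end{aligned} \tag{10}$$

Adding (9) and (10) proves (8), because $1-\lambda_m/(2\gamma)$ has a positive limit. ∎

**Proof of Theorem 1.** By Lemma 1, $\mathcal J$ is closed and convex, so the contraction $P_{\mathcal J}\psi$ has a unique fixed point $g$. Put $u=\psi(g)-g$, $\kappa=(1-\tau)/2$, and

$$r_m=\|v_m-g\|,\qquad d_m=\|w_m-g\|-\|s_m-g\|,\qquad \varepsilon_m=\frac{\|w_m-v_m\|}{\xi_m}.$$

Then $d_m\ge0$ for $m\ge m_0$ by (8), and $\varepsilon_m\to0$ by (iii).

Fix $\delta>0$. It suffices to find $N$ such that

$$r_{m+1}\le\max\{\delta,\ (1-\kappa\xi_m)r_m\}\quad\forall m\ge N. \tag{11}$$

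Indeed, induction then gives $r_n\le\max\{\delta,\ r_N\prod_{m=N}^{n-1}(1-\kappa\xi_m)\}$ for $n>N$. The product tends to $0$ by (i), and $\delta$ is arbitrary, so $r_n\to0$.

Suppose instead that the inequality in (11) fails on an infinite set $M$ of indices $m\ge m_0$. From now on $m\in M$, and all bounds and limits are taken along $M$. Take the inner product of

$$v_{m+1}-g=\xi_mu+\xi_m\bigl(\psi(v_m)-\psi(g)\bigr)+(1-\xi_m)(s_m-g)$$

with the unit vector $e_m=(v_{m+1}-g)/r_{m+1}$. Since $\|s_m-g\|\le r_m+\xi_m\varepsilon_m-d_m$, we get

$$(1-\kappa\xi_m)r_m<r_{m+1}\le\xi_m\langle u,e_m\rangle+(1-2\kappa\xi_m)r_m+\xi_m\varepsilon_m-(1-\xi_m)d_m. \tag{12}$$

Rearranging and dividing by $\xi_m$ gives

$$\kappa r_m+\frac{1-\xi_m}{\xi_m}\,d_m<\langle u,e_m\rangle+\varepsilon_m. \tag{13}$$

The right side is at most $\|u\|+\varepsilon_m$, and both terms on the left are nonnegative. Thus $r_m$ is bounded and $d_m\to0$. Since $w_m-v_m\to0$, the right side of (8) is at most $2\|w_m-g\|d_m\to0$. It follows that the difference between any two neighbors in the list

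$$v_m,\quad w_m,\quad z_m,\quad y_m,\quad s_m,\quad v_{m+1}$$

tends to $0$. For the last pair, use $v_{m+1}-s_m=\xi_m(\psi(v_m)-s_m)$ and the boundedness of $v_m$ and $s_m$.

After passing to an infinite subset of $M$, all six sequences converge weakly to one point $q$. Both vectors on the left of the inclusions (7) tend to $0$, because $\inf_m\lambda_m>0$ and $\mathcal T$ is Lipschitz. Lemma 1, applied to each inclusion, gives $q\in\mathcal J$.

Finally, drop the term containing $d_m$ from (13) and multiply by $r_{m+1}$:

$$\kappa r_mr_{m+1}<\langle u,v_{m+1}-g\rangle+\varepsilon_mr_{m+1}.$$

Here $r_{m+1}$ is bounded, $r_{m+1}>\delta$, and $r_{m+1}-r_m\to0$. In the limit,

$$\kappa\delta^2\le\langle\psi(g)-g,\,q-g\rangle\le0,$$

where the last inequality is (3) for $g=P_{\mathcal J}\psi(g)$. This contradiction proves (11), and hence the theorem. ∎

## 4. Consequences

Theorem 1 allows $\theta_m=0$, so it contains the noninertial result [9, Corollary 1].

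**Corollary 1.** *Let the sets, the mappings, $\lambda_1$, $\mu$ and $\{\xi_m\}$ be as in Theorem 1. Generate the sequences by (5) and (6) with $w_m=v_m$, where it is understood that $v_m\in\mathcal C$. If (i) and (ii) hold, then $v_m\to g=P_{\mathcal J}\psi(g)$.*

**Remark 1.** The proof uses the first line of (5) only through $\varepsilon_m\to0$. Theorem 1 therefore remains true if that line and (iii) are replaced by any choice of $w_m\in\mathcal C$ with $\|w_m-v_m\|/\xi_m\to0$.

**Remark 2.** Rule (6) gives $\min\{\lambda_1,\mu/\mathcal L\}\le\lambda_m\le\lambda_1$, where we take $\mathcal L>0$. Thus (ii) holds whenever $\lambda_1<2\gamma$. Given (i), condition (iii) holds if $\theta_m$ is chosen so that $\theta_m\|v_m-v_{m-1}\|\le\xi_m^2$.

## 5. Numerical Example

The following exact computation shows that $\delta$ cannot be omitted from (11).

Let $\mathcal H=\mathcal C=\mathcal D=\mathbb R$, $\mathcal Tx=\mathcal Px=x$, $\mathcal Qx=\{x\}$ and $\psi\equiv1$. Then $\gamma=1$ and $\mathcal J=\{0\}$. Take $\lambda_1=1$ and $\theta_m=\xi_m$, where $\xi_m=1/(m+1)$ for odd $m$ and $\xi_m=2/(m+1)$ for even $m$.

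For any starting points, $z_m=y_m=s_m=0$, $\lambda_m=1$ and $v_{m+1}=\xi_m$. Conditions (i)–(iii) hold, and

$$(v_2,v_3,v_4,v_5,v_6,v_7,\dots)=\left(\tfrac12,\tfrac23,\tfrac14,\tfrac25,\tfrac16,\tfrac27,\dots\right).$$

The sequence tends to $0$, but $r_{m+1}>r_m$ for every even $m\ge2$. So the distance to the limit need not be eventually decreasing.

## 6. Conclusions

We have proved the convergence theorem of [9] under its original hypotheses, from textbook facts about Hilbert space. The operators $\mathcal T$, $\mathcal P$ and $\mathcal Q$ enter through two short lemmas. The convergence argument rests on the single inequality (13), which makes the separate boundedness proof, the recursion for the squared distance and the scalar lemmas of earlier arguments unnecessary.
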